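# On the limits of stability conditions in combinatorial multicriteria optimization with polynomial criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multicriteria combinatorial problems in which every partial criterion is either the sum of the weights or a fixed function $H(\sum a_j)+\sum h(a_j)$, where $H$ and $h$ are rational polynomials of degree at least two. The weights may have either sign, the feasible solutions are listed explicitly, and none of them contains another. We prove a dichotomy that holds outside an exceptional family, in which $h$ is a pure power plus a linear term. If the function is monotone in the weights, stability is equivalent to the coincidence of the Pareto and Slater sets. Otherwise, already for two criteria, recognizing stability is complete for the universal theory of the reals, and a positive stability radius can be doubly exponentially small. The second alternative holds whenever $H$ and $h$ are both quadratic. We also show that the dichotomy fails for some exceptional criteria, unless $\mathcal P=\mathcal{NP}$.

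**Keywords:** multiple criteria, Pareto set, stability conditions, stability radius, existential theory of the reals

## 1. Introduction

A discrete multicriteria problem is stable if small errors in its weights create no new efficient solutions, and quasistable if they destroy none. Much work has gone into expressing these properties through the unperturbed data (see, e.g., Emelichev and Podkopaev, 2010). For sums of weights, stability means that the Pareto and Slater sets coincide (Emelichev et al., 2002). Bottleneck criteria were treated in Emelichev and Kuzmin (2008), and minimin criteria in Emelichev et al. (2012). For two criteria and an explicit list of feasible solutions, each of these conditions can be checked in polynomial time.

Kuzmin et al. (2017) proposed a common framework for such results. They identify the sensitive elements of each solution and then compare solutions in pairs. For quasistability, their Propositions 1–3 extend the method, under additional hypotheses, to monotone transformations and linear combinations of criteria. They give no such extension for stability, and their necessary condition for stability assumes that the criteria are locally nondecreasing in the weights.

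We ask how far the stability theory can be extended in these directions. The simplest smooth criteria produced by the two operations consist of a polynomial of the total weight and a separable polynomial. For these criteria, on families without nested solutions and apart from an explicit exceptional class, we show that monotonicity is the exact boundary. With it, the classical condition remains valid. Without it, the bicriteria problem is as hard as deciding that an arbitrary system of real polynomial equations has no solution. We also prove two lower bounds that need no complexity assumption.

Intractability of stability radii is known for problems such as max-cut (Kuzmin, 2015), where the feasible set is implicit and optimization is itself hard. Here the Pareto set is found by inspecting a list, so all the difficulty comes from the perturbations. Quadratic Boolean problems have also been studied (Emelichev and Nikulin, 2001), but their criteria are linear in the perturbed coefficients. We know of no earlier completeness result over the reals for stability of the Pareto set of a combinatorial problem.

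Our proofs borrow from real complexity theory. The passage from equations to strict inequalities follows Schaefer and Štefankovič (2017). Taylor expansions of curved constraints were used to prove hardness by Miltzow and Schmiermann (2024). Quantifiers of the form "for all small $\varepsilon$" were studied by Bürgisser and Cucker (2009). The main new step is to express arbitrary quadratic inequalities through comparisons of subsets under one fixed criterion.

## 2. Basic definitions and notations

We use the model of Kuzmin et al. (2017). Let $\mathcal X$ be a family of at least two subsets of $\mathbb N_m=\{1,\dots,m\}$, called *feasible solutions*. Let $A\in\mathbb R^{n\times m}$ be a matrix of weights with rows $A_i$. In the problem $(\mathcal X,f,A)$, the partial criteria $f_i(x,A_i)$, $i\in\mathbb N_n$, are minimized over $\mathcal X$. The family $\mathcal X$ is a *clutter* if none of its members contains another. Spanning trees, simple paths between two given vertices and perfect matchings all form clutters.

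A solution $x$ belongs to

- the *Pareto set* $P^n(f,A)$ of *efficient* solutions if no solution is at least as good as $x$ in every criterion and better in one;
- the *Slater set* $Sl^n(f,A)$ if no solution is better than $x$ in every criterion;
- the *Smale set* $Sm^n(f,A)$ if no other solution is at least as good as $x$ in every criterion.

Throughout, $\|\cdot\|$ is the Chebyshev norm. The problem is *stable* if $P^n(f,B)\subseteq P^n(f,A)$ for all $B$ near $A$. It is *quasistable* if the opposite inclusion holds for all $B$ near $A$. The *stability radius* is
$$\rho(\mathcal X,f,A)=\inf\{\|B-A\|:\ P^n(f,B)\not\subseteq P^n(f,A)\}.$$

For $b\in\mathbb R^m$ we consider two types of criteria:
$$b(x)=\sum_{j\in x}b_j, \tag{SUM}$$
$$F(x,b)=H\big(b(x)\big)+\sum_{j\in x}h(b_j). \tag{POLY}$$
Here $H$ and $h$ are fixed polynomials of degree at least two with rational coefficients, and $d=\deg h$. An *$F$-problem* is a problem in which each partial criterion is either $F$ or (SUM).

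**Definition 1** *The criterion $F$ is called* monotone *if $H'(s)+h'(t)$ does not take values of both signs for $(s,t)\in\mathbb R^2$.*

A linear term can be moved from $h$ to $H$ without changing $F$. Whenever $h(t)=ct^d+c_1t$, we assume this has been done, so that $h(t)=ct^d$.

**Definition 2** *Suppose that $h(t)=ct^d$. Then $F$ is called* homogeneous *if $H(t)=c'(t-s_0)^d+c''$ for some $c',c'',s_0$, and* exceptional *otherwise. Criteria with any other $h$ are neither homogeneous nor exceptional.*

We denote by $\mathrm{Stab}(F)$ the task of deciding whether an $F$-problem is stable, given a rational matrix $A$ and a clutter $\mathcal X$ as a list. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of an existential sentence over the reals. Their complements form the class $\forall\mathbb R$. It is known that $\mathcal{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (see Schaefer and Štefankovič, 2017).

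Finally, we recall the condition of Kuzmin et al. (2017). Let $N_i^+(x)$ and $N_i^-(x)$ be the sets of elements $j$ for which arbitrarily small changes of $a_{ij}$ alone can increase and decrease $f_i(x,A_i)$, respectively. Write $x\vdash x'$ if $N_i^+(x')\subseteq N_i^+(x)$ and $N_i^-(x)\subseteq N_i^-(x')$ for every criterion $i$ in which $x$ and $x'$ are tied. The condition reads
$$\forall x\in Sl^n(f,A)\setminus P^n(f,A)\ \ \exists x'\in P^n(f,A)\quad\big(f(x',A)\le f(x,A)\ \wedge\ x\vdash x'\big). \tag{1}$$
Under their respective regularity assumptions, Theorems 1 and 2 of that paper state that (1) is necessary and sufficient for stability.

## 3. Stability conditions

We begin with the easy side of the dichotomy, which uses the standard perturbation for sums. The proofs of all theorems and propositions are collected in the Appendix.

**Theorem 1** *Let $F$ be monotone. An $F$-problem on a clutter is stable if and only if $P^n(f,A)=Sl^n(f,A)$. In particular, $\mathrm{Stab}(F)$ is solvable in polynomial time.*

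A small example shows what changes without monotonicity. Take $F(x,b)=b(x)^2+\sum_{j\in x}b_j^2$ as the first criterion and (SUM) as the second. Let
$$x=\{1,2\},\quad y=\{1,3\},\quad y'=\{2,3\},\qquad A_1=(1,-1,0),\quad A_2=(0,0,-1).$$
The three solutions are tied in $F$, and $x$ is the only non-efficient one. Moreover,
$$F(y,b)-F(x,b)=2(b_3-b_2)(b_1+b_2+b_3),$$
$$F(y',b)-F(x,b)=2(b_3-b_1)(b_1+b_2+b_3).$$
Near $A_1$ these differences cannot both be positive, so the problem is stable. Yet the Pareto and Slater sets differ, and (1) fails. The main result says that such interactions between solutions can encode any system of polynomial equations.

**Theorem 2** *Let $F$ be neither monotone nor exceptional. Then $\mathrm{Stab}(F)$ is $\forall\mathbb R$-complete. This remains true for bicriteria problems with criteria $F$ and* (SUM) *that have exactly one non-efficient solution.*

For these criteria, therefore, no necessary and sufficient condition can be checked in polynomial time unless $\mathcal P=\mathcal{NP}$. Instability does not even have polynomially verifiable certificates unless $\mathcal{NP}=\exists\mathbb R$.

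**Corollary 1** *Let $c_1,c_2,c_3$ be rational with $c_1c_2\ne0$, and let*
$$F(x,b)=c_1b(x)^2+c_2\sum_{j\in x}b_j^2+c_3b(x).$$
*Then $\mathrm{Stab}(F)$ is $\forall\mathbb R$-complete.*

Indeed, this criterion is homogeneous, and $H'$ takes all real values. In contrast, each of the three summands alone obeys the condition of Theorem 1, as noted after its proof. So stability conditions do not survive linear combination of criteria, even for convex quadratic ones.

**Corollary 2** *Let $F(x,b)=b(x)^3+\sum_{j\in x}(b_j^3+3b_j^2+cb_j)$ with rational $c$. Then $\mathrm{Stab}(F)$ is solvable in polynomial time for $c\ge3$ and is $\forall\mathbb R$-complete for $c<3$.*

Here $H'(s)+h'(t)=3s^2+3(t+1)^2+c-3$, and $F$ is not exceptional. Thus an arbitrarily slight loss of monotonicity is enough.

The restriction to non-exceptional criteria cannot simply be omitted from Theorem 2.

**Proposition 1** *Let $F(x,b)=b(x)^p+\sum_{j\in x}b_j^q$, where $p$ and $q$ are distinct positive even integers. An $F$-problem on a clutter is stable if and only if $P^n(f,A)=Sl^n(f,A)$.*

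These criteria are exceptional and not monotone. For $p=q$ the same formula gives a homogeneous criterion, so $\mathrm{Stab}(F)$ is then $\forall\mathbb R$-complete.

Quasistability shows no such division.

**Proposition 2** *Let $F$ be any criterion of type* (POLY)*, and let every feasible solution have at least two elements. An $F$-problem is quasistable if and only if $P^n(f,A)=Sm^n(f,A)$.*

## 4. Lower bounds without complexity assumptions

The construction behind Theorem 2 also gives problems that are only barely stable, in two senses.

**Theorem 3** *Let $F$ be neither monotone nor exceptional. For every sufficiently large integer $L$ there is a stable bicriteria problem on a clutter, with criteria $F$ and* (SUM)*, with $m=\Theta(L)$ elements, rational weights of $O(\log m)$ bits and exactly one non-efficient solution $x^0$, such that:*

(i) $0<\rho(\mathcal X,f,A)\le2^{-2^{L-1}}$;

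(ii) *for every nonempty $Y'\subseteq P^2(f,A)$ with $|Y'|<L$, the problem $(Y'\cup\{x^0\},f,A)$ is unstable.*

One might hope to repair (1) by using finer information than sensitive elements, or by comparing $x$ with several efficient solutions, as the minimin condition of Emelichev et al. (2012) does. No repair of this kind works with a bounded number of solutions.

**Corollary 3** *Let $F$ be neither monotone nor exceptional, and let $k\ge1$. Let $\mathcal R_{f,A}$ be any relation on $k+1$ subsets that may depend on $f$ and $A$ but not on $\mathcal X$. Then the condition*
$$\forall x\in Sl^2(f,A)\setminus P^2(f,A)\ \ \exists x^1,\dots,x^k\in P^2(f,A)\quad\mathcal R_{f,A}(x,x^1,\dots,x^k)$$
*does not characterize stability of bicriteria $F$-problems on clutters.*

To see this, take the problem of Theorem 3 with $L>k$. If the condition is necessary, it supplies $x^1,\dots,x^k$ for $x^0$. It then also holds for the family $\{x^0,x^1,\dots,x^k\}$, which is unstable.

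For (SUM) criteria with integer weights, a positive stability radius is at least $1/m$, because each non-efficient solution then loses to some solution by at least 1 in every criterion. For polynomial criteria, the bound $2^{-2^{\Omega(m)}}$ of Theorem 3 is optimal up to the constant in the top exponent.

**Proposition 3** *Fix any criterion $F$ of type* (POLY)*. A stable $F$-problem with rational weights of bit size at most $\tau$ has $\rho(\mathcal X,f,A)\ge2^{-\tau2^{O(nm)}}$. Moreover, $\mathrm{Stab}(F)\in\forall\mathbb R$.*

## 5. Conclusion

For non-exceptional criteria of type (POLY) on clutters, stability either reduces to the coincidence of the Pareto and Slater sets or is $\forall\mathbb R$-complete, and monotonicity decides which. In the second case, no refinement of the method of sensitive elements that compares a bounded number of solutions can characterize stability. Quasistability keeps its simple description.

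The exceptional criteria remain unclassified, apart from those in Proposition 1. Monotone criteria on families with nested solutions are not covered either. Our hard instances use large solutions whose cardinalities may differ, so the case of a fixed cardinality is also open.

## 6. Appendix

**Proof of Theorem 1.** Call a continuous criterion $G$ *separating* if, for every clutter $\mathcal X$, every $x\in\mathcal X$ and every $a\in\mathbb R^m$, there are points $b$ arbitrarily close to $a$ such that
$$G(y,b)>G(x,b)\quad\text{for all }y\in\mathcal X\setminus\{x\}\text{ with }G(y,a)\ge G(x,a).$$
Suppose that all partial criteria are separating. If $x\in Sl^n(f,A)\setminus P^n(f,A)$, such a perturbation of every row makes $x$ efficient, so the problem is unstable. If the two sets coincide, every non-efficient solution is worse than some solution in all criteria. By continuity this persists near $A$, so the problem is stable.

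It remains to show that (SUM) and a monotone $F$ are separating. Suppose that $H'(s)+h'(t)\ge0$ everywhere. Then $H'$ and $h'$ are nonconstant and bounded below, so both tend to $+\infty$. For every $c$, the polynomial $H'(c+t)+h'(t)$ is therefore nonnegative and nonzero. Hence $F(y,b)$ is strictly increasing in each $b_j$, $j\in y$. Now raise all weights outside $x$ slightly. The value of $x$ is unchanged, while the value of every other solution $y$ increases, since $y\not\subseteq x$. The same works for (SUM). If $H'(s)+h'(t)\le0$ everywhere, lower those weights instead. □

The criteria $\sum_{j\in x}b_j^2$ and $b(x)^2$ are separating too. For the first, move the weights outside $x$ away from zero. For the second, add $-\varepsilon\operatorname{sgn}a(x)$ to all weights in $x$ if $a(x)\ne0$, and raise the weights outside $x$ if $a(x)=0$. Their negatives are also separating: move the weights in $x$ away from zero in the first case, and shift them all in a direction that increases $|a(x)|$ in the second.

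**Proof of Theorem 2.** Membership in $\forall\mathbb R$ is part of Proposition 3, which is proved independently below. We prove hardness in six steps. The instance will have a *frame* of constant size that admits no first-order improvement, and *variable elements* whose second-order terms represent given quadratic forms.

*Step 1: Systems of quadratic forms.* Let $Q=(Q_1,\dots,Q_K)$ be quadratic forms with integer coefficients in $w=(w_0,\dots,w_N)$. The *size* of $Q$ is $N+K$ plus the sum of the absolute values of all coefficients. Call $Q$ *strictly solvable* if all $Q_k(w)>0$ for some $w$. Call it *strictly unsolvable* if all $Q_k(w)\ge0$ only for $w=0$.

**Lemma 1** *Every problem in $\exists\mathbb R$ has a polynomial-time reduction to systems $Q$ of polynomial size that sends yes-instances to strictly solvable systems and no-instances to strictly unsolvable ones.*

*Proof.* By Theorem 7 of Abrahamsen et al. (2022), it is $\exists\mathbb R$-complete to decide whether polynomials $p_1,\dots,p_r$ of the forms $t_i-1$, $t_i+t_j-t_k$ and $t_it_j-1$ have a common zero in $[1/2,2]^\nu$. We may assume $\nu\ge2$.

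The polynomial $\sum p_k^2$ has degree at most 4 and integer coefficients of absolute value at most $9r$. By Theorem 1 of Jeronimo et al. (2013), its minimum over the cube is either zero or at least
$$\big(2^{4-\nu/2}\max\{9r,6\nu\}\,4^\nu\big)^{-\nu8^\nu}.$$
Choose $L=O(\nu+\log r)$ so that $r2^{-2^{L+1}}$ is smaller than this number. In the variables $w_0,t_1,\dots,t_\nu,v_0,\dots,v_L$, take the forms
$$(2w_0-t_i)(2t_i-w_0),\qquad v_l(w_0-2v_l),\qquad v_{l-1}^2-v_lw_0,\qquad v_Lw_0\pm w_0^2\,p_k(t/w_0),$$
for all indices for which they are defined.

Suppose that a common zero exists. Put $w_0=1$, $v_0=1/4$ and $v_l=v_{l-1}^2/2$, and take $t$ in the interior of the cube close to that zero. All the forms are then positive.

Conversely, suppose that all the forms are nonnegative at a nonzero point. If $w_0=0$, the first two families force $t=0$ and $v=0$. So we may scale to $w_0=1$. Then $t$ lies in the cube and $|p_k(t)|\le v_L\le2^{-2^L}$ for all $k$. By the choice of $L$, the minimum of $\sum p_k^2$ is zero. □

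*Step 2: Constants.* Everything chosen in Steps 2 and 3 depends only on $F$.

Since $F$ is not monotone, the nonempty open intervals $(\inf h',\sup h')$ and $(-\sup H',-\inf H')$ intersect. Hence there are rationals $s_-,s_+$ and an open interval $J$ such that
$$H'(s_-)+h'(z)<0<H'(s_+)+h'(z),\qquad z\in J. \tag{2}$$
Put
$$\kappa=\frac{H(s_+)-H(s_-)}{s_+-s_-},\qquad g(z)=h(z)+\kappa z.$$
Shrink $J$ so that none of $z$, $g(z)$ and $h''(z)$ vanishes on it, and fix a rational $\omega\in J$.

By (2), the function $\varphi(t)=H'(t)+h'(\omega)$ has a zero between $s_-$ and $s_+$. Choose a rational $s$ near that zero such that
$$4|\varphi(s)|<\Delta:=\min\{H'(s_+)-H'(s),\ H'(s)-H'(s_-)\} \tag{3}$$
and
$$\theta:=\big(H(s)-\kappa s\big)-\big(H(s_\pm)-\kappa s_\pm\big)\ne0. \tag{4}$$
This is possible because (3) holds at the zero itself and (4) excludes only finitely many $s$. By the choice of $\kappa$, the number $\theta$ is the same for both signs.

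The vectors $(z,h(z))$, $z\in J\cap\mathbb Q$, generate the additive group $\mathbb Q^2$. Indeed, for all large integers $k$, their $d$-th finite difference with step $1/k$ is $(0,d!\,h_dk^{-d})$, where $h_i$ denotes the coefficient of $t^i$ in $h$. These differences generate $\{0\}\times\mathbb Q$, and first differences have first coordinate $1/k$.

We can therefore fix a finite set $\Lambda\subset J\cap\mathbb Q$ with $|\Lambda|\ge2d$ such that the equations
$$\sum_{z\in\Lambda}(p_z-r_z)z=s_\pi-s,\qquad\sum_{z\in\Lambda}(p_z-r_z)h(z)=H(s)-H(s_\pi) \tag{5}$$
have solutions in nonnegative integers both for $s_\pi=s_-$ and for $s_\pi=s_+$. Any such solution $\pi=(p,r)$ is called a *pattern*. For $\xi,\eta\in\mathbb R^\Lambda$ and $\sigma,\lambda\in\mathbb R$, put
$$D_\pi(\xi,\eta,\sigma,\lambda)=\sum_{z\in\Lambda}\big(H'(s_\pi)+h'(z)\big)(p_z\xi_z-r_z\eta_z)+\big(H'(s_\pi)-H'(s)\big)\sigma+\varphi(s_\pi)\lambda.$$
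Fix $z_0\in\Lambda$.

**Lemma 2** *There is a finite set $\Pi$ of patterns with the following property. Suppose that $D_\pi(\xi,\eta,\sigma,\lambda)\ge0$ for all $\pi\in\Pi$ and all $\lambda\in\{\lambda_1,\lambda_2,\lambda_1+\lambda_2\}$. If $F$ is homogeneous, suppose also that $\xi_{z_0}=0$. Then $\xi=\eta=0$ and $\sigma=\lambda_1=\lambda_2=0$.*

*Proof.* It suffices to prove this for the set of all patterns, since compactness of the unit sphere then yields a finite subset.

Adding the same positive integer to $p_z$ and $r_z$ preserves (5). Letting this integer grow gives $(H'(s_\pm)+h'(z))(\xi_z-\eta_z)\ge0$. By (2), $\xi=\eta$.

Let $k\in\mathbb Z^\Lambda$ satisfy $\sum k_zz=\sum k_zh(z)=0$. Any integer multiple of $k$ can be added to $p-r$, so
$$\sum_zk_z\big(H'(s_\pm)+h'(z)\big)\xi_z=0.$$
Since $H'(s_+)\ne H'(s_-)$, both $(\xi_z)$ and $(h'(z)\xi_z)$ are orthogonal to every such $k$. These $k$ span the orthogonal complement of the rational vectors $(z)$ and $(h(z))$. Hence, for some real $\mu,\nu,\mu',\nu'$ and all $z\in\Lambda$,
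$$\xi_z=\mu z+\nu h(z),\qquad h'(z)\big(\mu z+\nu h(z)\big)=\mu'z+\nu'h(z).$$
The second equation has degree at most $2d-1<|\Lambda|$, so it is a polynomial identity. As $2d-1>d$, we get $\nu=0$. Comparing coefficients now gives $(\mu i-\nu')h_i=0$ for all $i\ne1$.

If $\mu\ne0$, then $h_i=0$ for all $i\notin\{1,d\}$. Since $F$ is not exceptional, it is homogeneous. But then $\mu z_0=\xi_{z_0}=0$, which contradicts $z_0\ne0$. Thus $\mu=0$ and $\xi=\eta=0$.

Put $\lambda_3=\lambda_1+\lambda_2$ and $\bar\lambda=\max_i|\lambda_i|$. The inequalities now read
$$\big(H'(s_\pm)-H'(s)\big)(\sigma+\lambda_i)+\varphi(s)\lambda_i\ge0,\qquad i=1,2,3.$$
They give $|\sigma+\lambda_i|\le\beta\bar\lambda$, where $\beta=|\varphi(s)|/\Delta<1/4$ by (3). From
$$\sigma=(\sigma+\lambda_1)+(\sigma+\lambda_2)-(\sigma+\lambda_3)$$
we obtain $|\sigma|\le3\beta\bar\lambda$, and then $\bar\lambda\le4\beta\bar\lambda$. Hence $\bar\lambda=\sigma=0$. □

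*Step 3: The frame.* Enlarge $\Pi$ so that it contains a pattern with all entries positive. Let $M$ exceed all entries of the patterns in $\Pi$. For each $z\in\Lambda$, the frame has $M$ *outer* and $M$ *inner* elements of weight $a_j=z$. Here and below, $\chi_j=1$ for outer elements and $\chi_j=-1$ for inner ones.

An *exchange* with pattern $\pi=(p,r)\in\Pi$ is a set $E$ consisting of $p_z$ outer and $r_z$ inner frame elements of each weight $z$. For a vector $\delta$ indexed by the frame, put
$$D_E(\delta,\sigma,\lambda)=\sum_{j\in E}\chi_j\big(H'(s_\pi)+h'(a_j)\big)\delta_j+\big(H'(s_\pi)-H'(s)\big)\sigma+\varphi(s_\pi)\lambda.$$
If $F$ is homogeneous, call $\delta$ *normalized* when its mean over the outer elements of weight $z_0$ is zero. Otherwise, call every $\delta$ normalized.

**Lemma 3** *There is $c_0>0$ such that, for every $V=(\delta,\sigma,\lambda_1,\lambda_2)$ with $\delta$ normalized, some exchange $E$ and some $\lambda\in\{\lambda_1,\lambda_2,\lambda_1+\lambda_2\}$ satisfy $D_E(\delta,\sigma,\lambda)\le-c_0\|V\|$.*

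*Proof.* By compactness, it suffices to show that $V=0$ if all these values are nonnegative. Let $\xi_z$ and $\eta_z$ be the means of $\delta$ over the outer and inner elements of weight $z$. The mean of $D_E$ over the exchanges with pattern $\pi$ is $D_\pi(\xi,\eta,\sigma,\lambda)$. By Lemma 2, $\xi$, $\eta$, $\sigma$, $\lambda_1$ and $\lambda_2$ all vanish. The nonnegative values $D_E$ thus have mean zero, so each is zero.

For the pattern with positive entries, compare two exchanges that differ by the replacement of one element. The coefficients are nonzero by (2), so $\delta$ is constant on each group of $M$ elements. Its means are zero, and hence $\delta=0$. □

*Step 4: Variable elements.* Let a system $Q$ be given. The *labels* are the linear forms $0$ and $\pm w_i$, together with $\pm(w_i+w_l)$ for those $i<l$ for which $w_iw_l$ occurs in $Q$. Each variable element $j$ has weight $a_j=\omega$, is outer or inner, and carries a label $\ell_j$. Write $\ell(w)=(\ell_j(w))_j$.

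A *block* is a set $W$ of variable elements with $\sum_{j\in W}\chi_j=0$ and $\sum_{j\in W}\chi_j\ell_j\equiv0$. For a vector $u$ indexed by the variable elements, put
$$\lambda_W(u)=\sum_{j\in W}\chi_ju_j,\qquad q_W(u)=\operatorname{sgn}h''(\omega)\sum_{j\in W}\chi_ju_j^2.$$
The block *represents* the quadratic form $q_W(\ell(w))$.

Two elements with the same $\chi_j$ and opposite labels contribute twice the square of the label to this form, with a sign of our choice. Elements with label $0$ can restore $\sum\chi_j=0$. Also,
$$4w_iw_l=2(w_i+w_l)^2-2w_i^2-2w_l^2.$$
Using only such pairs and zero labels, we create the following pairwise disjoint blocks:

- For each $k$, two blocks $W_k'$ and $W_k''$ representing $4Q_k$. Each includes an additional outer pair and an additional inner pair labelled $\pm w_0$. These pairs cancel and will be used for Theorem 3.
- Six blocks $U_1,\dots,U_6$, each representing $6\sum_iw_i^2$.

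We also add two outer and two inner elements for every label. The number of variable elements is linear in the size of $Q$. Fix an element $j_0$ with label $0$.

A *test* is one of the following pairs of disjoint blocks:

- a *main test* $(W_k',W_k'')$;
- an *auxiliary test* $(Z\cup U_i,\,U_l)$, where $i\ne l$ and $Z$ is a possibly empty block of at most four elements, disjoint from $U_i\cup U_l$.

The *blocks of the test* $(W',W'')$ are $W'$, $W''$ and $W'\cup W''$. All of them are nonempty.

The square of a label is at most $2\sum w_i^2$, and at most two elements of $Z$ enter $q_Z$ with a minus sign. Therefore
$$q_W(\ell(w))\ge2\sum_iw_i^2\quad\text{for every block $W$ of an auxiliary test.} \tag{6}$$

**Lemma 4** *If $u_{j_0}=0$ and $\lambda_W(u)=0$ for all blocks $W$ of all tests, then $u=\ell(w)$ for some $w$.*

*Proof.* A block $Z$ of at most four elements misses at least two of the $U_i$. Hence $\lambda_Z(u)=\lambda_{Z\cup U_i}(u)-\lambda_{U_i}(u)=0$ for a suitable $i$.

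Blocks of two elements show that $u_j=\psi(\ell_j)$ for a function $\psi$ on the labels, with $\psi(0)=0$. Suppose that $e$, $e'$ and $e+e'$ are labels. A block with outer labels $e,e'$ and inner labels $e+e',0$ gives $\psi(e+e')=\psi(e)+\psi(e')$. So $\psi$ is evaluation at the point whose coordinates are the values of $\psi$ on the labels $w_i$. □

*Step 5: The instance.* The ground set consists of the frame, the variable elements and one more element, the *ballast*. Let $x^0$ consist of the ballast and all inner elements. Choose the weight of the ballast so that $a(x^0)=s$.

For every exchange $E$ and every block $W$ of a test, let $y(E,W)$ be the symmetric difference of $x^0$ and $E\cup W$. Let $Y$ be the set of these solutions, and put
$$\mathcal X=Y\cup\{x^0\},\qquad f=(F,\mathrm{SUM}),\qquad A_1=a,\qquad a_{2j}=-g(a_j)/\theta.$$
The instance is built in time polynomial in the size of $Q$.

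Let $y=y(E,W)$, where $E$ has pattern $\pi$. By (4) and (5),
$$a(y)=s_\pi,\qquad F(y,a)=F(x^0,a),\qquad\sum_{j\in y}g(a_j)-\sum_{j\in x^0}g(a_j)=\theta.$$
Thus every $y\in Y$ ties with $x^0$ in the first criterion and is better by exactly 1 in the second. Consequently $P^2(f,A)=Y$, and the problem is unstable if and only if
$$F(y,b)>F(x^0,b)\quad\text{for all }y\in Y \tag{7}$$
holds at points $b$ arbitrarily close to $a$. The same statement holds with $Y$ replaced by any nonempty subfamily.

Next, $\mathcal X$ is a clutter. All solutions have the same number of variable elements, so nested solutions must have the same variable elements. This rules out $x^0$, because the blocks of tests are nonempty. If $y\subseteq y'$ are in $Y$, then $y'\setminus y$ is a set of frame elements on which $g(a_j)$ sums to zero. Since $g$ has a constant nonzero sign on $J$, this set is empty.

*Step 6: Correctness.* Put $C=|h''(\omega)|/2$.

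Suppose first that all $Q_k(w)>0$ for some $w$. For a vector $u$, let $b[u]$ give weight $\omega+u_j$ to each variable element $j$, leave the frame unchanged, and adjust the ballast so that the total weight of $x^0$ stays equal to $s$. For $y=y(E,W)$,
$$\begin{aligned}F(y,b[u])-F(x^0,b[u])&=H\big(s_\pi+\lambda_W(u)\big)-H(s_\pi)+\sum_{j\in W}\chi_jh(\omega+u_j)\\&=Cq_W(u)+O\big(|\lambda_W(u)|+m\|u\|^3\big).\end{aligned} \tag{8}$$
When $\|u\|\le1$ and $|\lambda_W(u)|\le1$, the implied constant depends only on $F$.

For every block $W$ of a test we have $\lambda_W(\ell(w))=0$. We also have $q_W(\ell(w))>0$, by assumption for main tests and by (6) for auxiliary ones. So (7) holds at $b[\varepsilon\ell(w)]$ for all small $\varepsilon>0$, and the problem is unstable.

Conversely, suppose that (7) holds along a sequence $b\to a$. We will find $w\ne0$ with all $Q_k(w)\ge0$. Let $\delta$ be the restriction of $b-a$ to the frame.

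We may assume that $\delta$ is normalized. This needs an argument only when $F$ is homogeneous. In that case, for $t>0$, replace the weight $b_*$ of the ballast by $s_0+t(b_*-s_0)$ and multiply all other weights by $t$. Every solution contains the ballast, so every difference $F(y,b)-F(x^0,b)$ is multiplied by $t^d$. Choose $t$ so that the outer frame elements of original weight $z_0$ have mean weight $z_0$. Since $z_0\ne0$, we have $t\to1$, and the new sequence still tends to $a$.

Put $\sigma=b(x^0)-s$ and $\tilde\omega=b_{j_0}$, and let $u_j=b_j-\tilde\omega$ for the variable elements. For $y=y(E,W)$,
$$b(y)=s_\pi+\sigma+\sum_{j\in E}\chi_j\delta_j+\lambda_W(u),$$
$$\sum_{j\in W}\chi_jh(b_j)=h'(\tilde\omega)\lambda_W(u)+\tfrac12h''(\tilde\omega)\sum_{j\in W}\chi_ju_j^2+O(\|u\|^3).$$
The instance is fixed and $\tilde\omega\to\omega$. Expanding the remaining terms to first order gives
$$F(y,b)-F(x^0,b)=D_E\big(\delta,\sigma,\lambda_W(u)\big)+Cq_W(u)+o(1)\big(\|(\delta,\sigma,\lambda_W(u))\|+\|u\|^2\big).$$

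Fix a test $(W',W'')$ and apply Lemma 3 to $V=(\delta,\sigma,\lambda_{W'}(u),\lambda_{W''}(u))$. The three values of $\lambda$ in that lemma correspond to the three blocks of the test. By (7), for $b$ close enough to $a$,
$$\tfrac12c_0\|V\|<C\max\{q_{W'}(u),\,q_{W''}(u),\,q_{W'\cup W''}(u)\}+o(1)\|u\|^2. \tag{9}$$
The inequality is strict, so $u\ne0$. Pass to a subsequence along which $u/\|u\|\to u^*$. Then $u^*\ne0$ and $u^*_{j_0}=0$.

By (9), $\|V\|=O(\|u\|^2)$ for every test. Hence $\lambda_W(u^*)=0$ for all blocks of all tests, and Lemma 4 gives $u^*=\ell(w)$ with $w\ne0$. Now divide (9) for the $k$-th main test by $\|u\|^2$ and pass to the limit. This yields $\max\{4Q_k(w),8Q_k(w)\}\ge0$, so $Q_k(w)\ge0$ for every $k$.

Thus strictly solvable systems give unstable problems, and strictly unsolvable systems give stable ones. Lemma 1 completes the proof. □

**Proof of Theorem 3.** Apply Steps 4 and 5 to the following system in the variables $w_0,v_0,\dots,v_L,t_0,\dots,t_L$:
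$$v_l(w_0-3v_l),\qquad t_l(w_0-t_l)\qquad(0\le l\le L),$$
$$v_{l-1}^2-v_lw_0,\qquad R_l=t_lw_0-t_{l-1}^2\qquad(1\le l\le L),$$
$$w_0(2t_0-w_0),\qquad w_0(v_L-t_L).$$
Then $m=\Theta(L)$. All weights come from a fixed finite set, except those of the ballast, which have $O(\log m)$ bits.

Suppose that all the forms are nonnegative at a nonzero point. As in Lemma 1, we may take $w_0=1$. Then $v_L\le3^{-2^L}<2^{-2^L}\le t_L$, so the last form is negative. The system is therefore strictly unsolvable, and the problem is stable.

(i) Put $\zeta=2^{-2^L}$. Let $w$ be the point with $w_0=1$, $v_l=0$ and $t_l=2^{-2^l}$. Every form is at least $-\zeta$ there.

In each block $W_k'$ and $W_k''$, one of the two additional pairs enters $q$ with a plus sign. Obtain $u$ from $\ell(w)$ by multiplying the entries of these pairs by $1+2\zeta$. Then $\|u\|\le2$. Consider $b=b[\zeta^{2/3}u]$.

For a block $W$ of a main test, $\lambda_W(u)=0$ and
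$$q_W(u)\ge-4\zeta+2\big((1+2\zeta)^2-1\big)\ge4\zeta.$$
The nonzero entries of $u$ in $W$ come in opposite pairs with the same $\chi_j$. All odd powers therefore cancel in the first line of (8), and
$$F(y(E,W),b)-F(x^0,b)\ge4C\zeta^{7/3}-O(m\zeta^{8/3}).$$

For a block $W$ of an auxiliary test, at most four entries were changed, and the changes can only increase $q_W$. Hence $|\lambda_W(u)|\le8\zeta$, and $q_W(u)\ge2$ by (6). Now (8) gives
$$F(y(E,W),b)-F(x^0,b)\ge2C\zeta^{4/3}-O(\zeta^{5/3}+m\zeta^2).$$

Both lower bounds are positive for large $L$. So $x^0$ becomes efficient when $A_1$ is replaced by $b$. Finally, $\|b-a\|=O(m\zeta^{2/3})$, which is at most $\zeta^{1/2}=2^{-2^{L-1}}$ for large $L$.

(ii) A solution $y(E,W)$ determines $W$, and different main tests have no block in common. If $|Y'|<L$, there is therefore an index $l$ such that no member of $Y'$ uses a block of the main test of $R_l$. All forms other than $R_l$ are positive at the point $w$ given by
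$$w_0=1,\quad v_0=\tfrac14,\quad v_i=\tfrac12v_{i-1}^2,\qquad t_i=\tfrac34\ \ (i<l),\quad t_i=\tfrac12v_L\ \ (i\ge l).$$
By (6) and (8), every member of $Y'$ is worse than $x^0$ in $F$ at $b[\varepsilon\ell(w)]$, for all small $\varepsilon>0$. Hence the subproblem is unstable. □

**Proof of Proposition 1.** By the proof of Theorem 1, it suffices to show that $F$ is separating. Fix a clutter, a solution $x$ and a point $a$. Put $s=a(x)$, $c=F(x,a)$ and $\kappa=s/(p-1)$. If $s\ne0$, choose $j\in x$ with $a_js>0$. If $s=0$, take any $j$. Let
$$b=a+\varepsilon\Big(\frac{a}{p-q}-\kappa e_j\Big),$$
where $e_j$ is the $j$-th unit vector.

Consider a solution $y$ with $F(y,a)=c$, and put $t=a(y)$. The derivative of $F(y,b)$ at $\varepsilon=0$ is $qc/(p-q)+T(y)$, where
$$T(y)=\begin{cases}t^p-\kappa pt^{p-1}-\kappa qa_j^{q-1}&\text{if }j\in y,\\ t^p&\text{if }j\notin y.\end{cases}$$
The function $t^p-\kappa pt^{p-1}$ has derivative $pt^{p-2}(t-s)$. Its unique minimum is therefore at $t=s$, with value $-s^p/(p-1)$. In particular, $T(x)<0$ if $s\ne0$. It follows that $T(y)>T(x)$, unless $a(y)=s$ and either $j\in y$ or $s=0$.

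In this remaining case, $x$ and $y$ have the same sum and the same sum of $q$-th powers at $a$, and hence also at $b$. Fix a small $\varepsilon>0$. Every $y\ne x$ with $F(y,a)\ge c$ is now either strictly worse than $x$, or tied with $x$ and satisfies $b(y)=b(x)$.

For a tied $y$, the partial derivative of $F(y,\cdot)$ at $b$ with respect to an element $k\in y$ is
$$\gamma_k=p\,b(x)^{p-1}+qb_k^{q-1}.$$
It does not depend on $y$. Change every weight $b_k$ with $k\notin x$ by a small nonzero amount whose product with $\gamma_k$ is nonnegative. The value of $x$ is unchanged, and the strict inequalities persist. Each tied $y$ contains an element outside $x$, and $F(y,\cdot)$ is strictly convex in the weights of $y$. So its value strictly increases. □

**Proof of Proposition 2.** By continuity, a member of the Smale set stays efficient under small perturbations. This proves sufficiency.

If $P^n(f,A)\ne Sm^n(f,A)$, two distinct efficient solutions $x$ and $x'$ have the same vector of values. The polynomial $f_1(x,\cdot)$ depends on exactly the variables indexed by $x$. For $F$ this holds because $|x|\ge2$ and its mixed second derivatives in these variables equal $H''(b(x))\not\equiv0$. The same applies to $x'$. Hence $f_1(x,\cdot)-f_1(x',\cdot)$ is a nonzero polynomial, and an arbitrarily small change of $A_1$ makes one of the two solutions dominate the other. □

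**Proof of Proposition 3.** Let $\Phi(\varepsilon)$ state that there is a matrix $B$ with $\|B-A\|<\varepsilon$ for which some member of $\mathcal X\setminus P^n(f,A)$ is efficient. This is an existential formula with $nm$ quantified variables, and it can be written down in polynomial time. Its polynomials have bounded degree. After clearing denominators, their coefficients have $O(\tau+\log m)$ bits.

We use the following case of Theorem 14.16 in Basu et al. (2006). Consider a formula with one free variable and one block of $k$ quantified variables, whose polynomials have degree at most $D\ge2$ and integer coefficients of at most $\tau'$ bits. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients of $\tau'D^{O(k)}$ bits.

Thus $\Phi$ is equivalent to a quantifier-free formula in $\varepsilon$ with coefficients of $\tau2^{O(nm)}$ bits. If the stability radius $\rho$ is positive and finite, the truth value of $\Phi$ changes at $\rho$. So $\rho$ is a root of one of the nonzero polynomials in that formula, and Cauchy's bound gives $\rho\ge2^{-\tau2^{O(nm)}}$.

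Consequently, for a suitable $L=O(nm+\log\tau)$, the problem is unstable if and only if $\Phi(2^{-2^L})$ holds. This number is defined by the equations $2\varepsilon_0=1$ and $\varepsilon_l=\varepsilon_{l-1}^2$, $1\le l\le L$. Instability is therefore expressed by an existential sentence of polynomial length, and $\mathrm{Stab}(F)\in\forall\mathbb R$. □
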